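# Partial Identifiability From an Instrument Alone: A Closed Form Within the Optimal Factor of Four

Claude

*Autonomous unpublished manuscript*

## Abstract

In the instrumental variable model, an unobserved discrete variable $X$ can be bounded with no assumption on the size or direction of its measurement errors. Finkelstein, Adams, Saria and Shpitser found this in one numerical example, using a linear program of exponential size. We ask what feature of the data produces such bounds, and how much of them can be recovered efficiently. Sorting the observed probabilities gives a distribution $p$ that majorizes every compatible law of $X$, and that determines the whole identified set when the instrument or the proxy is binary. In general, with levels coded $1,\dots,d$, the sharp lower bound on $E[X]$ lies between the mean of $p$ and four times that mean. Improving the factor four is NP-hard. Within a natural family of measurement graphs, we also determine exactly which graphs admit any constant factor.

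## 1 Introduction

An analyst who observes a proxy $Y$ in place of a variable $X$ usually has to assume that errors are rare, small, or unrelated to other variables. Finkelstein et al. [1] showed how to turn many such assumptions into sharp bounds by linear programming. One of their examples uses none of them. Given only a binary instrument $A$ that affects $Y$ through $X\in\{0,\dots,5\}$, their program returns $E[X]\in[0.31,4.69]$.

This is surprising, because each unit in that model may translate $X$ into $Y$ by its own arbitrary rule. It raises a question that does not appear to have been studied: **how much does the graph alone say about the distribution of $X$?** The linear program gives little insight. It has $|\mathcal X|^{|\mathcal A|}|\mathcal Y|^{|\mathcal X|}$ variables, over a million even in this example.

We answer the question with a distribution computed by sorting, which we call the **profile** of the data. Our results are:

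1. Closed-form bounds on the law of $X$, which are sharp in several cases (Section 2).
2. A proof that the closed-form bound on $E[X]$ is always within a factor of four of the sharp one (Section 3.1).
3. A proof that no polynomial-time method achieves a smaller factor unless $\mathrm P=\mathrm{NP}$ (Section 3.2).
4. A dichotomy for a family of graphs, in which the best factor is either four or unbounded (Section 4).

All proofs are in the appendices.

## 2 The basic problem and the profile

Let $A$ and $Y$ take values in finite sets $\mathcal A$ and $\mathcal Y$. We call the values of $A$ **arms**, and write $\pi_a=P(A=a)>0$ and $P_a(y)=P(Y=y\mid A=a)$. As in [1], $X$ has levels $0,\dots,d-1$.

A **model** for the data is a joint law of potential outcomes $(X(a))_a$ and $(Y(x))_x$, independent of $A$, under which $Y(X(a))\sim P_a$ for every $a$. We set $X=X(A)$. This is the instrumental variable (IV) graph $A\to X\to Y$, with an unrestricted confounder of $X$ and $Y$.

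We assume $d\ge\min(|\mathcal A|,|\mathcal Y|)$. This holds when $X$ and $Y$ share a state space, and it ensures that a model exists. Let $\mathcal I$ be the set of laws of $X$ over all models, and let $\mu$ be the least possible value of $E[X]$. Levels can be relabeled, so the sharp bounds on the mean are
$$E[X]\in[\mu,\ d-1-\mu].$$

Give $\Omega=\mathcal Y\times[0,\infty)$ the product of counting and Lebesgue measure, written $|\cdot|$. Represent each arm by the region under its histogram, and average over arms:
$$S_a=\{(y,r):r<P_a(y)\},\qquad h=\sum_a\pi_a\mathbf 1_{S_a}.$$
Order $\Omega$ by decreasing $h$, breaking ties by increasing $r$, and cut it into consecutive **blocks** $B_0,B_1,\dots$ of measure one. The profile $p$, its partial sums, and its mean are
$$p_j=\int_{B_j}h,\qquad F(n)=\sum_{j<n}p_j,\qquad L=\sum_j j\,p_j .$$

Each $S_a$ has measure one, so $p$ is a nonincreasing probability vector. The support of $h$ has measure at most $\min(|\mathcal A|,|\mathcal Y|)$, so $p_j=0$ for $j\ge d$. Since $h$ has at most $|\mathcal A||\mathcal Y|$ nonzero steps, two rounds of sorting compute $p$.

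**Proposition 1.**

(a) *In every model, any $n$ levels of $X$ have total probability at most $F(n)$. That is, $p$ majorizes every member of $\mathcal I$. In particular, $\mu\ge L$.*

(b) *The sharp upper bound on each $P(X=x)$ is $p_0$. If $d\ge|\mathcal Y|$, the sharp lower bound is $p_{d-1}$.*

(c) *If $A$ or $Y$ is binary, then $\mathcal I$ is exactly the set of distributions majorized by $p$.*

### Application: Bounding $E[X]$ with a binary instrument

Let $\Delta$ be the total variation distance between $P_0$ and $P_1$. Then $h$ equals $1$ on a set of measure $1-\Delta$, and equals $\pi_0$ and $\pi_1$ on two further sets of measure $\Delta$. For every $d\ge2$,
$$\mu=p_1=\min(\pi_0,\pi_1)\,\Delta .$$
The example in [1] has $\pi_0=1/2$, so its interval is $[\Delta/2,\,5-\Delta/2]$. The reported endpoints correspond to $\Delta\approx0.62$. ∎

## 3 Bounds for general instruments

For general instruments, $p$ need not belong to $\mathcal I$. In this section we determine how far from $\mathcal I$ it can be.

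### 3.1 Constructing a model close to the profile

Define
$$\widetilde F(n)=\max\Big\{\sum_jp_j(1-e^{-z_j}):\ z_j\ge0,\ \sum_jz_j=n\Big\}.$$
The maximum is attained at $z_j=\max\{0,\ln(p_j/\lambda)\}$, with $\lambda$ chosen to meet the constraint. Replacing $1-e^{-z}$ by $\min(z,1)$ in this definition would give $F(n)$.

**Proposition 2.** *For all data:*

(a) *There is a single model with $P(X<n)\ge\widetilde F(n)$ for every $n$.*

(b) $L\le\mu\le4L+2(1-p_0)$.

Since $1-p_0\le\min(1,L)$, part (b) gives $\mu\le\min(4L+2,\,6L)$. The closed form therefore captures a constant fraction of the sharp bound even when that bound is small. If levels are coded $1,\dots,d$, the sharp bound is $\mu+1$, and
$$L+1\le\mu+1\le4(L+1).$$

The proof views $(Y(0),Y(1),\dots)$ as a random list shared by all arms. Each arm must choose an early entry while reproducing $P_a$ exactly. For (b), entry $n$ comes from a uniform point of $B_0\cup\dots\cup B_{\lfloor n/2\rfloor}$. Each arm chooses using its own Poisson process, coupled to the list so that the lowest point of the process always appears in the list.

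### Application: Bounding $E[X]$ with a proxy that is often blank

Let $A$ be uniform on $k$ values, and let $Y$ equal $A$ or a blank symbol, each with probability $1/2$. Then $h=1/k$ on a set of measure $k/2$, which gives $L\ge k/8-1$.

Lower bounds on the entropy of $X$, such as those in [5, 10], cannot recover this. The model $X=Y$ has entropy $\log(2\sqrt k)$. Every valid entropy bound is therefore met by the uniform law on $\lceil2\sqrt k\rceil$ levels, whose mean is below $\sqrt k$. ∎

### 3.2 Limits on computable bounds

Propositions 1 and 2 place the most concentrated laws in $\mathcal I$ between $\widetilde F$ and $F$. The next result shows that both ends occur for every shape of profile, once it is spread over enough levels, and that it is NP-hard to tell them apart.

**Proposition 3.** *Fix $\epsilon>0$ and a rational probability vector $w_1\ge\dots\ge w_M>0$. There is a polynomial-time map from 3SAT formulas to data, with $d=|\mathcal Y|$, having the following properties.*

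(a) *For some integer $N\ge1/\epsilon$, the profile consists of each $w_i/N$ repeated $N$ times.*

(b) *If the formula is satisfiable, $\mathcal I$ contains every distribution majorized by $p$.*

(c) *Otherwise, every model has $P(X<n)\le\widetilde F(n)+\epsilon$ for every $n$.*

Say that an algorithm **achieves factor $c$** if, for some constant $C$, it maps all compatible data to a number $\hat\mu$ with $\hat\mu\le\mu\le c\hat\mu+C$.

**Corollary 1.** *The closed form $L$ achieves factor $4$ and no smaller factor. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves a factor below $4$.*

## 4 Other graphs

The graphs in Proposition 1 of [1] have one latent confounder $\Lambda$ and a set of instruments, each observed, parentless, and with exactly one child. All other variables are children of $\Lambda$. We call such a graph a **measurement graph** if:

- $X$ is the only unobserved child of $\Lambda$, and it has a child and descends from an instrument;
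- every other child of $\Lambda$ is a descendant of $X$ or lies on a directed path from an instrument to $X$;
- no edge leads from an observed ancestor of $X$ to an observed descendant of $X$.

A measurement graph is **simple** if every instrument is a parent of $X$ and every other observed variable is a child of $X$. We define $\mu$ as before. The graph is fixed, and the input is $d$ together with the table of observed probabilities.

**Proposition 4.** *Let $\mathcal G$ be a measurement graph.*

(a) *If $\mathcal G$ is simple, all preceding results hold, with $A$ the vector of instruments and $Y$ the vector of proxies.*

(b) *Otherwise, no polynomial-time algorithm achieves any constant factor unless $\mathrm P=\mathrm{NP}$.*

Part (a) covers multiple instruments and multiple proxies. It extends to the confounded instruments of [1, Figure 3(c, d)], which allow the same joint laws of $(A,X,Y)$ by [1, Proposition 2] and [4]. Part (b) covers an instrument for the proxy [1, Figure 3(a)] and a many-valued treatment with imperfect compliance [1, Figure 2(c)].

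## 5 Related work

The linear programs of [1] descend from those of Balke and Pearl [2]. Recent work studies which hidden-variable graphs admit such programs [7, 8], and sharp analytic IV bounds with an observed treatment [9]. The closest result on the hidden variable itself is the lower bound on its entropy in [5]. Total variation also governs Ura's bounds for a mismeasured treatment [6].

Our model is equivalent to channel simulation with shared randomness, with $X$ as the message. The function $h$ comes from that literature. Li and El Gamal [10] used it to bound entropy from below, and introduced the Poisson functional representation that our construction modifies. Proposition 1(a) is a majorization form of their bound, proved by the reasoning behind Pearl's instrumental inequality [3]. The link between ranking and majorization appears in [11].

The strongest recent results on simulation concern entropy and code length [12, 13, 14]. As the application in Section 3.1 shows, entropy does not determine $\mu$ within any constant factor. For one fixed message size, Oufkir, Fawzi and Berta [15] round a linear relaxation with a tight ratio of $1-1/e$. Proposition 2 controls all levels in a single model that reproduces the data exactly.

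Feige, Lovász and Tetali [16] showed that four is the approximation threshold for min-sum set cover, and our schedule in Proposition 2(b) is modeled on the rounding of Bansal et al. [17]. In set cover, an element may use the first set that contains it. Here each arm must use its options with prescribed probabilities, which affects both the construction and the reduction.

Our reduction for Proposition 3 combines Feige's partition systems [18] with the random permutation of colors used in [19]. The first reduction for Proposition 4 builds on Witsenhausen's link between coloring and coding with side information [24].

## 6 Discussion

An instrument informs us about an unobserved variable by limiting how concentrated its distribution can be. The profile describes this limit exactly for single probabilities and for binary instruments or proxies. For the mean, it gives the best factor available in polynomial time unless $\mathrm P=\mathrm{NP}$.

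We have not determined whether the term $2(1-p_0)$ in Proposition 2(b) can be removed. With levels coded from zero, we know only that the supremum of $\mu/L$ lies between four and six. Our bounds remain valid when the measurement error assumptions of [1] are added, but the approximation guarantee concerns the graph alone.

## Appendix A: Proof of Proposition 1

Models can be mixed and their levels permuted. Hence $\mathcal I$ contains every distribution majorized by one of its members. We construct models through the following lemma.

**Lemma 1.** *Let $(y_0,y_1,\dots)$ be a random list of symbols. Suppose that for each $a$ it can be coupled with an index $K_a$ such that $y_{K_a}\sim P_a$. Then there is a model with $X(a)\le K_a$ for all $a$, which uses only the lowest $\min(|\mathcal A|,|\mathcal Y|)$ levels.*

*Proof.* Draw the list, and then draw each $K_a$ from its conditional law given the list. The set $\{y_{K_a}:a\in\mathcal A\}$ has at most $\min(|\mathcal A|,|\mathcal Y|)$ elements. Rank them, starting from zero, by first appearance in the list. Let $X(a)$ be the rank of $y_{K_a}$. Let $Y(x)$ be the symbol of rank $x$, or any symbol if there is none. ∎

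**Part (a).** Let $T$ be a set of $n$ levels, and put $q(y)=P(y\in\{Y(x):x\in T\})$. Then $\sum_yq(y)\le n$. The potential outcomes are independent of $A$, so
$$P(X\in T,\,Y=y\mid A=a)\le\min\{P_a(y),q(y)\}.$$
Summing over $y$ and averaging over $a$ gives
$$P(X\in T)\le\int_{\{(y,r):\,r<q(y)\}}h\le F(n),$$
because the region of integration has measure at most $n$. It follows that $E[X]\ge\sum_{n\ge1}(1-F(n))=L$.

**Part (b).** Each $h(y,\cdot)$ is nonincreasing and vanishes on $[1,\infty)$. For $n\le|\mathcal Y|$, the first $n$ blocks therefore form a region $\{r<q_n(y)\}$, where $q_n\le1$ and $\sum_yq_n(y)=n$. Thus
$$F(n)=\sum_a\pi_a\sum_y\min\{P_a(y),q_n(y)\}.$$

For the upper bound, draw $y_0\sim q_1$ and follow it with all of $\mathcal Y$. Couple a draw from $P_a$ maximally with $y_0$, and let $K_a$ be its first position in the list. Then $P(K_A=0)=p_0$. Lemma 1 and part (a) give a model with $P(X=0)=p_0$.

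For the lower bound, part (a) gives $P(X=x)\ge1-F(d-1)=p_{d-1}$. If $d>|\mathcal Y|$, the model just built never uses level $d-1$, so the bound is attained.

If $d=|\mathcal Y|$, list $\mathcal Y$ in a random order whose last symbol has law $1-q_{d-1}$. Transport $P_a$ to this law along pairs of unequal symbols. Hall's condition can fail only on singletons, so all but $\max_y(P_a(y)-q_{d-1}(y))^+$ of the mass can be transported. Completing the coupling arbitrarily gives
$$P(K_A=d-1)\le\sum_a\pi_a\sum_y(P_a(y)-q_{d-1}(y))^+=p_{d-1}.$$
Lemma 1 and relabeling finish the proof.

**Part (c).** Here $p_j=0$ for $j\ge2$. The first model in part (b) uses at most two levels and has $P(X=0)=p_0$. Hence $p\in\mathcal I$. ∎

## Appendix B: Proof of Proposition 2

A **schedule** is an array $z_j(n)\ge0$ that is nondecreasing in $n$, satisfies $\sum_jz_j(n)=n$ for all $n\ge0$, and has $z_j(n)\to\infty$ whenever $p_j>0$.

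**Lemma 2.** *For every schedule there are a list and indices as in Lemma 1 with*
$$P(K_A\ge n)=\sum_jp_je^{-z_j(n)}\quad\text{for all }n.$$

*Proof.* Add a height coordinate to $\Omega$, and define disjoint sets of measure one by
$$C_n=\bigcup_jB_j\times[z_j(n),z_j(n+1)).$$
Let $\xi_n$ be independent uniform points of the sets $C_n$, and let $y_n$ be the $\mathcal Y$-coordinate of $\xi_n$. This is the list.

Fix an arm $a$, and put $s_j=|S_a\cap B_j|$. We couple the sequence $(\xi_n)$ with a unit-rate Poisson process $\Pi$ on $S_a\times[0,\infty)$. Let $\eta_n$ be the lowest point of $\Pi$ in $C_n$, if there is one. For $D\subseteq C_n$, the probability that $\eta_n\in D$ is at most the expected number of points in $D$, which is at most $|D|$. So $\eta_n$ has a subprobability density $f_n\le1$ on $C_n$.

Set $\xi_n=\eta_n$ when $\eta_n$ exists. Otherwise draw $\xi_n$ afresh, with density proportional to $1-f_n$ on $C_n$. Each $\xi_n$ is then uniform. They are independent because the sets $C_n$ are disjoint. The list thus has the required law, whichever arm was fixed.

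Let $(\omega,Z)$ be the lowest point of all of $\Pi$. Since $|S_a|=1$, the location $\omega$ is uniform on $S_a$, and $Z$ is an independent standard exponential variable. This point lies in some $C_{K_a}$, and it equals $\eta_{K_a}=\xi_{K_a}$. Therefore $y_{K_a}\sim P_a$, and
$$P(K_a\ge n)=\sum_js_je^{-z_j(n)}.$$
Averaging over arms turns $s_j$ into $p_j$. ∎

**Part (a).** The maximizers $z_j(n)=\max\{0,\ln(p_j/\lambda_n)\}$ form a schedule, since $\lambda_n$ decreases to zero. Apply Lemmas 2 and 1.

**Part (b).** The lower bound is Proposition 1(a). For the upper bound, use the schedule
$$z_j(n)=\sum_{m=2j}^{n-1}\frac1{\lfloor m/2\rfloor+1},$$
in which step $m$ is split evenly among blocks $0,\dots,\lfloor m/2\rfloor$. Fix an arm and keep the notation of Lemma 2. Let $J$ be the index of the block containing $\omega$, so that $P(J=j)=s_j$. Put $\delta=1-s_0$.

*The case $J=j\ge1$.* Write $c_j=E[K_a\mid J=j]=\sum_{n\ge1}e^{-z_j(n)}$, and let $\theta=0.55$. The inequality $\coth u\le1/u+u/3$ gives, for $l\ge2$,
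$$\frac1{1-e^{-1/l}}\le l+\frac12+\frac1{12l}\le l+\theta,\qquad\text{so}\qquad e^{-1/l}\le\frac{l+\theta-1}{l+\theta}.$$
Put $v=j+\theta$. For $i\ge j+1$, the products telescope to give
$$e^{-z_j(2i-1)}\le\frac{v^2}{(i+\theta-1)(i+\theta)},\qquad e^{-z_j(2i)}\le\frac{v^2}{(i+\theta)^2}.$$
Summed over $i$, these contribute at most $v$ and $v^2/(v+\frac12)$. The terms with $n\le2j$ equal one. Hence
$$c_j\le2j+2v-\frac12+\frac1{4v+2}<4j+\frac34.\tag{1}$$

*The case $J=0$.* Here we change the index. Let $\omega_0,\omega_1\in B_0$ be the locations of $\xi_0,\xi_1$. If either lies in $S_a$, select the first that does. Otherwise keep $K_a$. Call the resulting index $K_a'$, and set $K'_a=K_a$ when $J\ge1$.

This change preserves the law of the selected symbol. Apply any one measure-preserving bijection of $S_a\cap B_0$ to all locations in that set. The joint law of $\Pi$ and $(\xi_n)$ is unchanged, and so are $J$ and $K_a'$. Given $J=0$, the selected location is therefore still uniform on $S_a\cap B_0$.

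To bound the new index, note that $C_0=B_0\times[0,1)$ and $C_1=B_0\times[1,2)$. For $n\in\{0,1\}$, the event $\omega_n\notin S_a$ has probability $\delta$. It is contained in the event that $\Pi$ misses $C_n$, which has probability $e^{-s_0}$. Given $\Pi$, it thus has probability $\delta e^{s_0}$ whenever $\Pi$ misses $C_n$.

On $\{J=0\}$, the process misses $C_0$ exactly when $Z\ge1$, and misses both sets exactly when $Z\ge2$. With $\rho=\delta e^{s_0-1}=\delta e^{-\delta}$, we obtain
$$P(J=0,\,K_a'\ge1)=s_0\rho,\qquad P(J=0,\,K_a'\ge2)=s_0\rho^2.$$
Given the second event, $Z-2$ is standard exponential. Since $z_0(n)-2=z_1(n)$ for $n\ge2$, the conditional mean of $K_a'$ is $c_1<5$. Using $s_0\le e^{-\delta}$,
$$E[K_a';\,J=0]\le s_0\rho(1+4\rho)\le\delta e^{-2\delta}(1+4\delta)\le2e^{-1/2}\delta\le\frac54\delta.\tag{2}$$

Together, (1) and (2) give $E[K_a']\le4\sum_jjs_j+2\delta$. Averaging over arms and applying Lemma 1 gives $\mu\le4L+2(1-p_0)$. ∎

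## Appendix C: Proofs of Proposition 3 and Corollary 1

### A two-player game

Petrank [22] gives a constant $\gamma>0$ and a reduction from 3SAT to graphs $(V,E)$ with the following property. Satisfiable formulas give 3-colorable graphs. For unsatisfiable formulas, every 3-coloring leaves at least a fraction $\gamma$ of the edges monochromatic.

Send a uniform edge to one player and a uniform endpoint of that edge to another. The first names one of the six proper colorings of the edge, and the second names a color. They win if they agree on the endpoint. In the unsatisfiable case they win with probability at most $1-\gamma/2$. By Raz's theorem [23], for every $\eta>0$ there is a constant $\ell$ such that they win all of $\ell$ parallel copies with probability at most $\eta$.

The repeated game has questions $u\in E^\ell$ and $v\in V^\ell$, with $u$ uniform. Its answer sets $\Sigma$ and $\Gamma$ have sizes $6^\ell$ and $3^\ell$. The players win if the second answer is the restriction $\varphi_{uv}(\sigma)$ of the first answer $\sigma$. Each map $\varphi_{uv}$ is $2^\ell$-to-one.

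In the satisfiable case, take a proper coloring and permute its colors at random, independently in each coordinate. This gives a random strategy $(\sigma_u,c_v)$ that always wins, and in which each $\sigma_u$ is uniform on $\Sigma$.

### Data with a uniform profile

Fix an integer $t\ge1+2/\epsilon$, and take $\eta=\epsilon/(2t^4)$. Put $N=t|E|^\ell$ and $\mathcal Y=[t]\times E^\ell\times\Sigma$.

Draw an arm $a=(v,u_1,\dots,u_t,f)$ as follows. The question $v$ has its law in the game. The $u_i$ are independent draws of $u$ given $v$. The function $f:\Gamma\to[t]$ is uniform and independent of the rest. There are polynomially many arms. Let $P_a$ be uniform on
$$R_a=\{(i,u_i,\sigma):\ f(\varphi_{u_iv}(\sigma))=i\}.$$
Each element of $\Gamma$ contributes $2^\ell$ symbols, so $|R_a|=6^\ell$. Each fixed symbol lies in $R_A$ with probability $1/N$. Hence $h=1/N$ on a set of measure $N$, and the profile is uniform on $N$ levels.

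*The satisfiable case.* List the $N$ symbols $(i,u,\sigma_u)$. The list meets each $R_a$ exactly once, at $i=f(c_v)$. Let $X(a)$ be the position of that symbol. Every symbol is listed with probability $6^{-\ell}$, so $Y(X(a))\sim P_a$. Every position is used by arms of total probability $1/N$, so $X$ is uniform on $N$ levels.

*The unsatisfiable case.* We claim that every $D\subseteq\mathcal Y$ satisfies
$$P(R_A\cap D=\emptyset)\ge e^{-|D|/N}-\epsilon.\tag{3}$$
Put $D_{i,u}=\{\sigma:(i,u,\sigma)\in D\}$ and $\Gamma_i=\varphi_{u_iv}(D_{i,u_i})$. Let $k_i=|D_{i,u_i}|$ and $k=\sum_ik_i$. With $\beta=|D|/N$, we have $E[k]=t\beta$.

If the sets $\Gamma_i$ are pairwise disjoint, the probability over $f$ that $R_A$ misses $D$ is
$$(1-1/t)^{\sum_i|\Gamma_i|}\ge(1-1/t)^k.$$

To control overlaps, fix $i\ne i'$ and consider the following strategy. The first player answers a uniform element of $D_{i,u}$. The second draws $u'$ given $v$, and answers the restriction of a uniform element of $D_{i',u'}$. They answer arbitrarily if a set is empty. They win with probability at most $\eta$, so
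$$E\big[(k_ik_{i'})^{-1};\ \Gamma_i\cap\Gamma_{i'}\ne\emptyset\big]\le\eta.$$
Also $k_ik_{i'}(1-1/t)^k\le k^2e^{-k/t}\le t^2$. Summing over pairs, the event that some two sets overlap contributes at most $t^4\eta$ to $E[(1-1/t)^k]$. By Jensen's inequality,
$$P(R_A\cap D=\emptyset)\ge(1-1/t)^{t\beta}-t^4\eta\ge e^{-\beta}\Big(1-\frac\beta{t-1}\Big)-\frac\epsilon2\ge e^{-\beta}-\epsilon.$$
This proves (3).

### Proof of Proposition 3

Take $M$ copies of these data with disjoint arms and symbols, and give copy $i$ probability $w_i$. This gives the profile in (a). In the satisfiable case, concatenating the $M$ lists yields $X\sim p$, which proves (b).

For (c), define the nonincreasing function
$$\Phi(\beta)=\min\Big\{\sum_iw_ie^{-\beta_i}:\ \beta_i\ge0,\ \sum_i\beta_i=\beta\Big\}.$$
In any model, condition on the potential outcomes. Apply (3) within each copy to the symbols among $Y(0),\dots,Y(n-1)$. An arm whose support misses these symbols must have $X(a)\ge n$. Hence
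$$P(X\ge n)\ge\Phi(n/N)-\epsilon.\tag{4}$$
Finally, $\widetilde F(n)\ge1-\Phi(n/N)$, as is seen by taking $z_j=\beta_i$ on the $N$ levels of copy $i$. ∎

### Proof of Corollary 1

Let $b(\lambda)=\sum_i\max\{0,\ln(w_i/\lambda)\}$. The Lagrange multiplier in the definition of $\Phi$ gives $\Phi'(b(\lambda))=-\lambda$ for $0<\lambda<w_1$. Integrating by parts twice and expanding the square,
$$\int_0^\infty\Phi=\frac12\int_0^\infty b(\lambda)^2\,d\lambda=\sum_kw_k\Big[1+\sum_{i<k}\Big(2+\ln\frac{w_i}{w_k}\Big)\Big].$$
Take $w_k\propto k^{-2}$. By Stirling's formula, the bracket is $4k-O(\log(k+1))$. Since $\sum_k1/k$ diverges while $\sum_kk^{-2}\log(k+1)$ converges,
$$\int_0^\infty\Phi\ \Big/\ \sum_kkw_k\ \longrightarrow\ 4\qquad\text{as }M\to\infty.$$

Given $c<4$, choose $M$ and an integer $\beta_0$ with $\int_0^{\beta_0}\Phi>c\sum_kkw_k$. The profile has $L\le N\sum_kkw_k$. In the satisfiable case, $\mu=L$. In the unsatisfiable case, summing (4) over $1\le n\le\beta_0N$ gives
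$$\mu\ge N\Big(\int_0^{\beta_0}\Phi-\epsilon\beta_0\Big)-1.$$
Since $N\ge1/\epsilon$, for any fixed $C$ this exceeds $cL+C$ once $\epsilon$ is small enough. So $L$ does not achieve factor $c$. An algorithm that did achieve it would decide satisfiability, because it would return $\hat\mu\le L$ exactly in the satisfiable case. ∎

## Appendix D: Proof of Proposition 4

**Part (a).** Absorb all noise terms into $\Lambda$. Given $\Lambda$, the variable $X$ is a function of the instruments, and the vector of proxies is a function of $X$. Any such functions are possible, since every instrument is a parent of $X$ and every proxy is a child of $X$. This is the model of Section 2. For hardness, give a single state to all but one instrument and one proxy.

**Part (b).** The reduction of Feige and Kilian [20], derandomized by Zuckerman [21], shows that it is NP-hard to distinguish $n$-vertex graphs $(V,E)$ with chromatic number $\chi\le n^{0.1}$ from those with independence number $\alpha\le n^{0.1}$. In any proper coloring by levels $0,1,\dots$, each level holds at most $\alpha$ vertices. The average level is therefore at least $n/(2\alpha)-1$.

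Every nonsimple measurement graph falls into one of three cases. In each, variables not mentioned are given a single state.

*Case 1: some observed child of $\Lambda$ is an ancestor of $X$.* Then some instrument $Z$ is an ancestor of $X$ but not a parent. Take a shortest directed path from $Z$ to $X$. Let $W$ be its last variable before $X$, and let any earlier intermediate variables copy $Z$. Let $Y$ be a child of $X$. Given $\Lambda$, the variable $X$ depends only on $W$, and $Y$ depends only on $X$.

Let $d=n$, $W\in V$ and $Y\in[n]$. The instrument has two kinds of value. Each kind has total probability $1/2$, spread uniformly.

- Given $Z=v\in V$, we have $W=v$, and $Y$ is uniform.
- Given $Z=(uv,y)\in E\times[n]$, the pair $(W,Y)$ is uniform on $\{u,v\}\times([n]\setminus\{y\})$.

Any proper coloring yields a model. Let $X(v)$ be the color of $v$, and let $Y(\cdot)$ be a uniform bijection. Under $Z=(uv,y)$, choose $W$ uniformly among the endpoints whose proxy value is not $y$. By symmetry this reproduces the data. The data are thus always compatible, and $\mu\le\chi$.

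Conversely, suppose $X(u)=X(v)$ with positive probability for an edge $uv$. Then for some $y$, the value $Z=(uv,y)$ produces $Y=y$ with positive probability, contradicting the data. So $X(\cdot)$ is almost surely a proper coloring, and $\mu\ge n/(4\alpha)-1$.

Outside Case 1, some instrument $A$ is a parent of $X$.

*Case 2: an instrument $B$ points to a child $Y$ of $X$.* Orient the edges arbitrarily. Let $A$ and $B$ be independent and uniform on $V$ and $E$, and let $d=2n$. Given $B=(u,v)$, let $Y$ be $0$ if $A=u$, be $1$ if $A=v$, and be a fair bit otherwise. This forces $X(u)\ne X(v)$ on every edge, so $\mu\ge n/(2\alpha)-1$.

Conversely, take a proper coloring $c$ and independent fair bits $(s_a)_{a\in V}$. Put $X(a)=2c(a)+s_a$. At level $2k+s$ with $s\in\{0,1\}$, and with $B=(u,v)$, set
$$Y=\begin{cases}s\oplus s_u&\text{if }k=c(u),\\ 1\oplus s\oplus s_v&\text{if }k=c(v),\\ s&\text{otherwise.}\end{cases}$$
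This reproduces the data. They are thus always compatible, and $\mu\le2\chi$.

*Case 3: there is a path $X\to Y\to W$ with no edge $X\to W$.* Fix $k\ge2$, let $n$ be large, and put $m=k\lceil\sqrt n\rceil$. The symbols of $Y$ are pairs $(T,v)$, where $T$ is a $k$-subset of $[m]$ and $v\in V$. Let $W$ be binary and $d=|\mathcal Y|$. Two symbols *conflict* if $|T\cap T'|\le k-2$ and their vertices are equal or adjacent. There are two kinds of arm.

- For each conflicting pair, one arm has $W=0$ and $Y$ uniform on the pair. These arms have total probability $1/d$, so they contribute at most $1$ to $E[X]$.
- For each $a\in[m]$, one arm has $W=1$ and $Y$ uniform on $\{(T,v):a\in T\}$. These arms share the remaining probability equally.

Call a symbol $y$ *active* if $W(y)=1$. We use two ways of choosing active symbols, neither of which creates a conflict.

(i) Given a vertex $v$, draw a uniform $(k-1)$-set $Q\subset[m]$, and activate $(Q\cup\{a\},v)$ for every $a\notin Q$.

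(ii) Given an independent set $I$ with $|I|\ge m/k$, partition $[m]$ uniformly into $k$-sets. Pair the parts with distinct uniform vertices of $I$, and activate these pairs.

In both, arm $a\in[m]$ chooses uniformly among the active symbols with $a\in T$. By symmetry, its set $T$ is uniform among the sets containing $a$, independently of its vertex. Each symbol is active with probability at most $m/\binom mk\le1/2$, and conflicting symbols are never active together. So the arm of a conflicting pair can always choose an inactive member, while choosing each member with probability $1/2$. Give the lowest levels to the active symbols, and the remaining levels to the others.

Using (i) with a uniform vertex shows that the data are always compatible. If $\chi\le n^{0.1}$, fix an optimal coloring and draw a uniform vertex $v$. Use (ii) with the color class of $v$ when that class is large enough, and (i) with $v$ otherwise. The vertex reported by each arm $a\in[m]$ remains uniform. Option (i) has probability at most $\chi m/(kn)=o(1)$. Hence
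$$\mu\le(1/k+o(1))\,m.$$

Now suppose $\alpha\le n^{0.1}$. In any model, almost surely no conflicting pair is active, since its arm would then produce $W=1$. Fix the potential outcomes, and scan in increasing order the levels used by the arms in $[m]$. Each carries an active symbol $(T,v)$.

Consider the levels at which $T$ contains at least two points not seen at earlier levels. Any two of their sets share at most $k-2$ points, so their vertices are distinct and nonadjacent. There are therefore at most $\alpha$ such levels. It follows that at most $x+k\alpha$ of the $m$ arms use a level below $x$. Since $k\alpha=o(m)$,
$$\mu\ge(1/2-o(1))\,m.$$

In Cases 1 and 2, the ratio between the two bounds on $\mu$ grows with $n$. In Case 3 it tends to $k/2$, and $k$ is arbitrary. In all cases the larger bound tends to infinity, so an additive constant does not close the gap. An algorithm achieving any constant factor would therefore solve an NP-hard problem. ∎
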